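# Conjugacy loss in truncated Newton-Krylov methods: ascent directions, the precision which excludes them, and a remedy

Claude

*Autonomous unpublished manuscript*

**Abstract**

Some truncated Newton methods sort the Conjugate Gradient (CG) directions by the sign of their curvature, form two search directions, and select one of them by means of the quadratic model. The selected direction is a descent direction because of conjugacy, which is lost in floating point arithmetic. We ask how many bits are needed to preserve descent. Let $n$ be the dimension, and let $\kappa$ be twice the ratio between the norm of the Hessian and the threshold of the curvature test.

For every large $t$ we construct a problem with $\kappa=O(t)$ and condition number $O(t^2)$ on which $n$ CG steps in $t$-bit arithmetic all find positive curvature, and yet return an ascent direction. Conversely, $O(\kappa\log\kappa+\log n)$ bits suffice, for any truncation rule which stops no later than when the relative residual reaches the rounding level.

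We then propose a correction based on choices of sign. It changes nothing in exact arithmetic, and it needs neither reorthogonalization nor further Hessian-vector products. For the same truncation rules it requires only $O(\log\kappa+\log n)$ bits. Its output is gradient related and attains, up to a tolerance, the model decrease predicted by the computed CG coefficients.

**Keywords:** Truncated Newton methods, conjugacy loss, negative curvature directions, gradient related directions, floating point arithmetic.

## 1 Introduction

Consider the problem

$$\min_{x\in\mathbb R^n} f(x), \tag{1.1}$$

with $f$ twice continuously differentiable and $n$ large. At each outer iteration a truncated Newton method applies the CG method to $Hz=-g$, where $g$ and $H$ are the current gradient and Hessian. Dembo and Steihaug [1] stop when the curvature is no longer safely positive. Grippo, Lampariello and Lucidi [7] continue as long as it is safely different from zero. Fasano and Lucidi [3] sort the resulting CG directions into a positive curvature direction $d$ and a negative curvature direction $s$, and select the one with the lower model value.

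In exact arithmetic the selected direction is gradient related [3, Proposition 2.1]. The proof uses the conjugacy of all the CG directions. However, Section 4 of [3] reports that conjugacy is lost in practice. This raises a question: *does the selected direction remain a descent direction, and what precision does this require?*

The concern is not new. Xie and Schlick [17] replace the curvature test by a direct test of descent, with rounding errors among their motivations. Fasano [2] stresses that the construction of $d$ and $s$ depends on conjugacy, and proposes recurrences meant to attenuate its loss. Other constructions of negative curvature directions use a block factorization of the Lanczos matrix [4].

Rounding errors in the CG and Lanczos methods are analyzed in [5, 12, 14], and in [6] for indefinite systems. Sinha [15] gives exact rounding examples, and precision bounds for the backward error of the CG method. Closest to our question, Strakoš and Tichý [16] show in the positive definite case that the Hestenes–Stiefel formula for the decrease of the error needs only local orthogonality. They also show that a formula involving the initial residual is sensitive to the loss of global orthogonality. Complexity analyses of Newton-Krylov methods, such as [10, 13], assume exact arithmetic.

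We are not aware of an earlier bound on the precision needed for descent, or of a guarantee for sorted directions which survives conjugacy loss. With $\kappa$ as in the abstract, we obtain the following results.

(a) In the worst case, the directions of [3] need a number of bits at least proportional to $\kappa$. We prove this for actual floating point arithmetic, with tridiagonal matrices and runs of $n$ steps. The same examples defeat the rule which stops at the first negative curvature.

(b) If the run stops no later than when the relative residual reaches the rounding level, then $O(\kappa\log\kappa+\log n)$ bits suffice. So the dependence on $\kappa$ is determined up to a factor $\log\kappa$.

(c) Under the same condition on the run, a suitable choice of signs lowers the requirement to $O(\log\kappa+\log n)$ bits. It also preserves the predicted model decrease, up to a tolerance.

Both (b) and (c) rest on a further fact. Even with rounding errors, the two-sided curvature test alone forces the CG residuals to decay linearly, for an arbitrary symmetric matrix.

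Section 2 studies the original directions, and Section 3 describes the correction. Section 4 discusses its cost and gives a $4\times4$ example in double precision. The proofs are in Section 5.

Norms are Euclidean unless otherwise indicated. Coordinates are numbered from $0$, the unit vectors are $e_0,e_1,\dots$, and $v(l)$ is the $l$-th entry of $v$. By *$t$-bit arithmetic* we mean binary floating point arithmetic with $t$ significant bits, rounding to nearest after each operation, and no overflow or underflow. Sums are evaluated by increasing index. We set $u=2^{-t}$.

## 2 The search directions $d$ and $s$ under conjugacy loss

We fix one outer iteration. Thus $H$ is symmetric, $g\neq0$, and the model is $q(z)=g^Tz+\frac12z^THz$. The inner iteration of [3] is the following.

> **CG_gen**
>
> Given $\varepsilon>0$, set $r_0=p_0=-g$. For $i=0,1,\dots$:
>
> 1. Stop if $|p_i^THp_i|<\varepsilon\|p_i\|^2$.
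> 2. Compute $\rho_i=p_i^Tr_i/p_i^THp_i$ and $r_{i+1}=r_i-\rho_iHp_i$. Stop if a truncation rule is met.
> 3. Compute $\beta_i=\|r_{i+1}\|^2/\|r_i\|^2$ and $p_{i+1}=r_{i+1}+\beta_ip_i$.

If $p_0$ is rejected, the method uses $-g$ and there is nothing to prove. So let $p_0,\dots,p_m$, with $m\ge0$, be the accepted directions. Let $I^P$ and $I^N$ collect the indices with positive and negative curvature. **Scheme 1** of [3] forms

$$d=\sum_{i\in I^P}\rho_ip_i,\qquad s=-\sum_{i\in I^N}\rho_ip_i,$$

and selects $d$ if $q(d)\le q(s)$, and $s$ otherwise. Define

$$D=\sum_{i\in I^P}\rho_i^2\,p_i^THp_i,\qquad S=-\sum_{i\in I^N}\rho_i^2\,p_i^THp_i,\qquad Q=\max\{\tfrac12D,\tfrac32S\}.$$

In exact arithmetic, conjugacy gives

$$g^Td=-D,\qquad d^THd=D,\qquad g^Ts=-S,\qquad s^THs=-S. \tag{2.1}$$

The selected direction then has model value $-Q$. We call $Q$ the *predicted decrease*.

From now on $r_i,p_i,\rho_i$ are the computed quantities. Expressions such as $p_i^THp_i$, $D$, $S$ and $Q$ are exact functions of them.

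**Assumption 1** *There are numbers $L\ge\|H\|$, $\kappa\ge2$ and $\eta>0$ such that:*

*(a) the errors in computing $Hv$, $v^Tv'$ and $v+\alpha v'$ are at most $\eta L\|v\|$, $\eta\|v\|\|v'\|$ and $\eta(\|v\|+|\alpha|\|v'\|)$ respectively, and scalar operations have relative error at most $\eta$;*

*(b) $|p_i^THp_i|\ge(L/\kappa)\|p_i\|^2$ for $0\le i\le m$;*

*(c) $\|r_i\|>\eta\|g\|$ for $0\le i\le m$;*

*(d) $\eta\le\kappa^{-C_0}$, where $C_0$ is a sufficiently large absolute constant.*

In $t$-bit arithmetic with $n\ge2$ and $nu\le1/2$, item (a) holds with $\eta=2n^{3/2}u$ [9, Chapter 3]. If $L\ge\varepsilon$ and (d) holds, the computed curvature test ensures (b) with $\kappa=2L/\varepsilon$. Item (c) is our only restriction on the truncation rule. Item (d) asks for $O(\log\kappa+\log n)$ bits.

We write $\mathcal O(a)$ for a scalar or vector of norm at most $\kappa^Ca$, where $C$ is an absolute constant independent of $C_0$. By (d), a term $\mathcal O(\eta^\alpha)$ with fixed $\alpha>0$ is below any fixed power of $1/\kappa$ once $C_0$ is large.

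The first result describes what survives conjugacy loss.

**Proposition 2.1** *Let Assumption 1 hold. Then $Q\ge\|g\|^2/(3L)$, and*

$$\|r_{i+1}\|\le2\kappa e^{-i/(3\kappa)}\|g\|\quad(0\le i\le m),\qquad \sum_{i=0}^m|\rho_i|\|p_i\|\le\frac{6\kappa^2}{L}\|g\|. \tag{2.2}$$

*Moreover, the vector $y=\sum_{i=0}^m\rho_ip_i$ satisfies*

$$g+Hy=-r_{m+1}+\mathcal O(\eta\|g\|),\qquad q(y)=-\tfrac12(D-S)+\mathcal O(\eta\|g\|^2/L). \tag{2.3}$$

**Proof.** See Section 5. □

Thus the model value of $y=d-s$ is reliable. The next theorem shows that the individual identities (2.1) are not.

**Theorem 2.2** *Fix $\lambda\ge0$ and $\varepsilon>0$. For every sufficiently large $t$ there are $n\le t$, a symmetric tridiagonal $n\times n$ matrix $H$ and a vector $g$, with $t$-bit entries, for which the first $n$ steps of CG_gen in $t$-bit arithmetic have the following properties. Here $C$ depends only on $\lambda$, and $o(1)$ refers to $t\to\infty$.*

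*i) $\|H\|\le Ct\varepsilon$ and $\|H\|\|H^{-1}\|\le Ct^2$.*

*ii) $p_i^THp_i\ge2\varepsilon\|p_i\|^2$ for $0\le i<n$, and $\|r_i\|\ge\|g\|/(Ct)$ for $0\le i\le n$. The next direction $p_n$ has negative curvature.*

*iii) After these $n$ steps $s=0$, Scheme 1 selects $d$, and*

$$g^Td=(\lambda+o(1))D,\qquad d^THd=-(1+2\lambda+o(1))D.$$

*iv) If $H$ is replaced by $-H$, then after $n$ steps $d=0$, while $q(s)>0$ and $q(-s)>0$. So Scheme 1 selects the zero vector.*

**Proof.** See Section 5. □

For $\lambda>0$ the direction in *iii)* is an ascent direction. By *ii)*, it is also the output of the method which stops at the first negative curvature, provided that its relative residual tolerance is below $1/(Ct)$. The case $\lambda=0$ shows that reversing the final direction cannot restore the predicted slope $-D$.

Since $\kappa=O(t)$ in these examples, a guarantee of descent for Scheme 1 needs $\Omega(\kappa)$ bits. This bound is nearly attained.

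**Theorem 2.3** *Let Assumption 1 hold. Then each of the four identities (2.1) holds with an error*

$$\mathcal O\big(\eta^{1/(100\kappa)}\|g\|^2/L\big).$$

*Consequently, there is an absolute constant $C_1$ such that, if $\log(1/\eta)\ge C_1\kappa\log\kappa$, the direction $z$ selected by Scheme 1 satisfies $g^Tz\le-\|g\|^2/(6L)$.*

**Proof.** See Section 5. □

## 3 The sign correction scheme

We now leave CG_gen unchanged and modify only the way in which its directions are combined. The new scheme has three ingredients.

*A reliable negative curvature direction.* When a term is added to a sum, the cross term in the quadratic form changes sign with that term. So one of the two signs is always harmless. This is the familiar greedy choice of signs in a quadratic form, and here it takes the place of conjugacy.

*Recovery of the positive curvature part.* We do not form $d$ from its own terms. We start from $y$, whose model value is known by (2.3), and add the negative curvature direction with a harmless sign.

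*Control of the slope.* The resulting vector may be almost orthogonal to $g$. In that case we combine it with the first CG step, again with a harmless sign.

A tolerance $\vartheta$ prevents negligible cross terms from changing a sign.

> **Scheme SC**
>
> **Data.** $\vartheta\in[0,1/2]$. Set $y=w=0$.
>
> **Step 1.** At each accepted step $i$ of CG_gen, add $\rho_ip_i$ to $y$ and update $D$ or $S$. If $i\in I^N$, also add $\xi_i|\rho_i|p_i$ to $w$, where $\xi_i=-1$ if $2w^THp_i>\vartheta\rho_ip_i^THp_i$, and $\xi_i=1$ otherwise.
>
> **Step 2.** If $D\ge3S$, set $\bar z=y+\xi w$, where $\xi=-1$ if $-2r_{m+1}^Tw>\vartheta S$, and $\xi=1$ otherwise. If $D<3S$, set $\bar z=\nu w$, where
> $$\gamma=|g^Tw|/S,\qquad \nu=3\big/\big(\gamma+\sqrt{\gamma^2+3}\big).$$
>
> **Step 3.** Let $\alpha=|\rho_0|$. If $|g^T\bar z|\ge\frac14\alpha\|g\|^2$, return the vector $z=\pm\bar z$ with $g^Tz<0$. Otherwise return $z=-\alpha g+\xi'\bar z$, with a sign $\xi'$ such that $\xi'(g-\alpha Hg)^T\bar z\le0$.

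**Theorem 3.1**

*(a) In exact arithmetic, Scheme SC returns the direction selected by Scheme 1.*

*(b) Let Assumption 1 hold, with item (a) applying also to the operations of Scheme SC. Then the computed vectors $z$ and $w$ satisfy*

$$g^Tz\le-\frac{\|g\|^2}{5L},\qquad \|z\|\le\frac{14\kappa^2}{L}\|g\|, \tag{3.1}$$

$$q(z)\le-(1-\vartheta-\sqrt\eta)\,Q,\qquad w^THw\le-(1-\vartheta-\sqrt\eta)\,S. \tag{3.2}$$

**Proof.** See Section 5. □

The inequalities (3.1) are the length and angle conditions of [3, Proposition 2.1]. They now hold under conjugacy loss, with constants which do not involve $n$ or $m$.

## 4 Implementation issues and an example in double precision

Scheme SC uses only the products $Hp_i$ already computed by CG_gen. The vectors $y$ and $w$ replace $d$ and $s$, and $Hg=-Hp_0$ is the only additional vector to be stored. Compared with Scheme 1, each negative curvature step costs one more inner product and one more vector update. Steps 2 and 3 add a fixed number of vector operations.

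Theorem 2.2 is asymptotic, but its mechanism is visible in IEEE double precision. Let $u=2^{-53}$ and

$$H=\begin{pmatrix}2^{18}(1-u)&-2^9&0&0\\-2^9&2&-1&0\\0&-1&2&-1\\0&0&-1&-23/8\end{pmatrix},\qquad g=-2^9(1-u)e_0 .$$

The condition number is below $10^6$. The first step is the one computed in Lemma 5.3, with $\Lambda=2^{18}$ and $A=2^9$. It leaves an error $-2^{-44}$ in $r_1(0)$. Each of the next two steps multiplies this error by about $-2^{18}$.

Table 4.1 gives the leading terms of the run. They were derived by hand, and no proof depends on them.

| $i$ | $p_i$ | $\rho_i$ | $p_i^THp_i/\lVert p_i\rVert^2$ |
|---|---|---|---|
| 0 | $(2^9,0,0,0)$ | $2^{-18}$ | $2^{18}$ |
| 1 | $(2^{-9}-2^{-44},1,0,0)$ | $1$ | $1$ |
| 2 | $(2^{-9}+2^{-26},1,1,0)$ | $1$ | $1/2$ |
| 3 | $(-2^{-9},1,1,1)$ | $8$ | $1/24$ |
| 4 | $2^{26}(-\frac{15}{16}2^{-9},1,1,1)$ | $-2^{-18}/31$ | $-0.04$ |

*Table 4.1: The computed run. In exact arithmetic $p_3\approx(2^{-9},1,1,1)$.*

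After four steps $d\approx(-5\cdot2^{-9},10,9,8)$ and $D\approx11$. Instead of (2.1) we find

$$g^Td\approx5,\qquad d^THd\approx-21 .$$

Scheme 1 selects this ascent direction. If the fifth step is also taken, then $g^Ts\approx7.7$, so both $d$ and $s$ are ascent directions. The Nash–Sofer quotients [11], used in [3] for truncation, are about $1,1,1,2.9$ in the first four steps. Hence that rule does not stop the run earlier.

After four steps Scheme SC returns $-d$, with $q(-d)\approx-15.5$. For the matrix $-H$, the direction $s$ has curvature $s^T(-H)s\approx21$ instead of $-11$. With $\vartheta=0.01$, Scheme SC changes the last sign and obtains $w^T(-H)w\approx-43$.

We point out the limits of our results. They concern the inner iteration, and not rounding errors in the linesearch or second order convergence. The constants $C_0$ and $C_1$ are not optimized, so the bounds describe orders of growth and do not certify a particular format. The lower bound does not apply to every truncation rule: for large $t$, the Nash–Sofer rule with a fixed tolerance would stop the runs of Theorem 2.2 early. Finally, we do not know whether the factor $\log\kappa$ in Theorem 2.3 is needed.

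## 5 Appendix

Up to the end of the proof of Theorem 3.1, Assumption 1 is in force and we scale the data so that $L=\|g\|=1$. We let $\beta_i$ denote the exact ratio $\|r_{i+1}\|^2/\|r_i\|^2$. The computed ratio differs from it by a relative error $\mathcal O(\eta)$. Set

$$\phi_i=\|r_i\|^2/\|p_i\|,$$

so that $\phi_0=1$. In exact arithmetic $\phi_i^{-2}=\sum_{j\le i}\|r_j\|^{-2}$ (see [8]), and $\phi_i$ is the minimal residual norm.

In the two lemmas below we also assume

$$m+1\le\eta^{-1/4}. \tag{5.1}$$

The proof of Proposition 2.1 will show that (5.1) always holds. The local orthogonality estimates follow the method of Paige [12], and relation (5.8) is the recurrence used by Simon [14].

**Lemma 5.1** *For $0\le i\le m$ we have*

$$\tfrac34\|r_i\|\le\|p_i\|\le3\kappa\|r_i\|,\qquad \tfrac12\phi_i\le|\rho_i|\|p_i\|\le\tfrac32\kappa\phi_i,\qquad \|r_{i+1}\|\le\tfrac32\kappa\phi_i, \tag{5.2}$$

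$$r_{i+1}=r_i-\rho_iHp_i+\mathcal O(\eta\|r_i\|),\qquad p_i=r_i+\beta_{i-1}p_{i-1}+\mathcal O(\eta\|r_i\|), \tag{5.3}$$

*where $\beta_{-1}p_{-1}=0$. Moreover,*

$$p_i^Tr_i=(1+\mathcal O(\eta))\|r_i\|^2,\quad \rho_ip_i^THp_i=(1+\mathcal O(\eta))\|r_i\|^2,\quad p_i^Tr_{i+1}=\mathcal O(\eta\|r_i\|^2), \tag{5.4}$$

$$\chi_i:=\frac{r_i^Tr_{i+1}}{\rho_i\|r_i\|^2}=\mathcal O(\eta^{3/4}). \tag{5.5}$$

*In particular $\rho_i$, $1/\rho_i$ and $\beta_i$ are $\mathcal O(1)$, and $\phi_i$, $\|r_i\|$, $\|p_i\|$ agree up to factors $\mathcal O(1)$.*

**Proof.** We argue by induction on $i$, with the hypothesis

$$\big|p_j^Tr_j-\|r_j\|^2\big|\le\tfrac14\|r_j\|^2,\qquad \|p_j\|\le3\kappa\|r_j\|\qquad(j\le i). \tag{5.6}$$

This is true for $i=0$. All the estimates below are derived from (5.6), so their constants do not grow with $i$.

Let $j\le i$. By (5.6), $\|p_j\|\ge\frac34\|r_j\|$. By Assumption 1(a)–(b), the numerator and the denominator of $\rho_j$ have relative errors $\mathcal O(\eta)$. Hence

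$$\rho_jp_j^THp_j=(1+\mathcal O(\eta))\,p_j^Tr_j .$$

Since $1/\kappa\le|p_j^THp_j|/\|p_j\|^2\le1$, the bounds on $|\rho_j|\|p_j\|$ in (5.2) follow.

Thus $\rho_j$ and $1/\rho_j$ are $\mathcal O(1)$, and $\|r_{j+1}\|=\mathcal O(\|r_j\|)$. Also $\beta_j\|p_j\|=\|r_{j+1}\|^2/\phi_j=\mathcal O(\|r_{j+1}\|)$. This gives (5.3) for $r_{j+1}$ and, if $j<m$, for $p_{j+1}$. Taking inner products with $p_j$ and $r_{j+1}$ respectively, we get

$$p_j^Tr_{j+1}=\mathcal O(\eta\|r_j\|^2),\qquad p_{j+1}^Tr_{j+1}=(1+\mathcal O(\eta))\|r_{j+1}\|^2 .$$

This proves (5.4) up to index $i$, and the first part of (5.6) for $i+1$.

Since $p_0=r_0$, we have $\chi_0=\mathcal O(\eta)$. For $1\le j\le i$, relations (5.3)–(5.4) give

$$\rho_{j-1}p_j^THp_{j-1}=p_j^T(r_{j-1}-r_j)+\mathcal O(\eta\|r_{j-1}\|^2)=r_j^Tr_{j-1}+\mathcal O(\eta\|r_{j-1}\|^2),$$

$$r_j^Tr_{j+1}=\rho_j\beta_{j-1}p_{j-1}^THp_j+\mathcal O(\eta\|r_j\|^2).$$

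Therefore $\chi_j=\chi_{j-1}+\mathcal O(\eta)$, and (5.1) yields (5.5).

It follows that

$$\|\rho_iHp_i\|^2=\|r_i\|^2+\|r_{i+1}\|^2+\mathcal O(\eta^{3/4}\|r_i\|^2)\ge\|r_{i+1}\|^2 .$$

Hence $\|r_{i+1}\|\le|\rho_i|\|p_i\|\le\frac32\kappa\phi_i$. Finally, if $i<m$,

$$\|p_{i+1}\|\le\big(1+\mathcal O(\eta)+\|r_{i+1}\|/\phi_i\big)\|r_{i+1}\|\le3\kappa\|r_{i+1}\|,$$

which completes the induction. □

We now introduce

$$v_j=\frac{r_j}{\|r_j\|},\qquad \omega_{ij}=v_i^Tv_j,\qquad c_j=\frac{\|r_j\|}{\|p_j\|},\qquad \sigma_j=\frac{\phi_j}{\phi_{j-1}},$$

$$a_j=\frac1{\rho_j}+\frac{\beta_{j-1}}{\rho_{j-1}},\qquad b_j=-\frac{\sqrt{\beta_j}}{\rho_j}.$$

Terms with a negative index are omitted.

**Lemma 5.2**

*(1) For $0\le j<m$ we have $|a_j|,|b_j|\le1+\mathcal O(\eta^{1/2})$ and*

$$b_j\omega_{j,j+1}=\mathcal O(\eta^{3/4}),\qquad |b_j|\ge(1-\mathcal O(\eta))\frac{\sigma_{j+1}}{\kappa c_jc_{j+1}}. \tag{5.7}$$

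*(2) For $0\le i<j<m$,*

$$b_j\omega_{i,j+1}=b_i\omega_{i+1,j}+(a_i-a_j)\omega_{ij}+b_{i-1}\omega_{i-1,j}-b_{j-1}\omega_{i,j-1}+\mathcal O(\eta). \tag{5.8}$$

*(3) For $1\le j\le m$ we have $\sigma_j<1$ and $c_j^2\le2(1-\sigma_j^2)$. For $1\le j<m$,*

$$\phi_{j+1}\le e^{-2/(3\kappa)}\phi_{j-1}. \tag{5.9}$$

**Proof.** Eliminating the vectors $p_j$ from (5.3) gives, for $j<m$,

$$Hv_j=b_{j-1}v_{j-1}+a_jv_j+b_jv_{j+1}+\mathcal O(\eta),$$

with coefficients $\mathcal O(1)$. The equality $v_i^THv_j=v_j^THv_i$ is then (5.8). Also $b_j\omega_{j,j+1}=-\chi_j$, which gives the first part of (5.7).

Put $\psi_0=0$ and $\psi_j=b_{j-1}b_j\omega_{j-1,j+1}$. When $i=j-1$, the first and fourth terms on the right of (5.8) cancel. Multiplying by $b_{j-1}$, we obtain $\psi_j=\psi_{j-1}+\mathcal O(\eta^{3/4})$. By (5.1), $\psi_j=\mathcal O(\eta^{1/2})$. Hence

$$1\ge\|Hv_j\|^2=b_{j-1}^2+a_j^2+b_j^2+\mathcal O(\eta^{1/2}),$$

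which gives the upper bounds in (1).

By (5.4) and Assumption 1(b), $1/|\rho_j|\ge(1-\mathcal O(\eta))/(\kappa c_j^2)$. Since $\sqrt{\beta_j}=\sigma_{j+1}c_j/c_{j+1}$, the second part of (5.7) follows.

Next, $\sigma_j=\beta_{j-1}\|p_{j-1}\|/\|p_j\|$. Taking the squared norm of $p_j$ in (5.3) and using (5.4), we find

$$c_j^2+\sigma_j^2=1+\mathcal O(\eta).$$

As $c_j\ge1/(3\kappa)$, the first two claims in (3) follow.

For $1\le j<m$, point (1) and $\sigma_j<1$ give

$$c_jc_{j+1}\ge(1-\mathcal O(\eta^{1/2}))\,\sigma_j\sigma_{j+1}/\kappa .$$

On the other hand, the Cauchy–Schwarz inequality gives $c_jc_{j+1}+\sigma_j\sigma_{j+1}\le1+\mathcal O(\eta)$. Therefore

$$\sigma_j\sigma_{j+1}(1+1/\kappa)\le1+\mathcal O(\eta^{1/2}).$$

Since $\log(1+1/\kappa)\ge3/(4\kappa)$, this proves (5.9). □

### Proof of Proposition 2.1

Suppose first that (5.1) holds. By Lemma 5.2(3), the sequence $\phi_i$ decreases and $\phi_i\le e^{-(i-1)/(3\kappa)}$. Also

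$$\sum_{j=i}^m\phi_j\le\frac{2\phi_i}{1-e^{-2/(3\kappa)}}\le4\kappa\phi_i,\qquad\text{so that}\qquad \sum_{j=i}^m|\rho_j|\|p_j\|\le6\kappa^2\phi_i . \tag{5.10}$$

Together with (5.2), these bounds give (2.2).

Assumption 1(c) now implies $m\le1+3\kappa\log(2\kappa/\eta)$. If (5.1) failed, we could apply this inequality to the initial part of the run, with last index $\lfloor\eta^{-1/4}\rfloor-1$. This would contradict Assumption 1(d). So (5.1) always holds.

Let $y_i=\sum_{j<i}\rho_jp_j$. Summing (5.3) and using (5.10), we get $g+Hy_i=-r_i+\mathcal O(\eta)$. Then, by (5.4),

$$q(y_{i+1})-q(y_i)=\rho_i(g+Hy_i)^Tp_i+\tfrac12\rho_i^2p_i^THp_i=-\tfrac12\rho_i^2p_i^THp_i+\mathcal O(\eta\phi_i).$$

Summation proves (2.3). Finally,

$$D+S\ge\rho_0^2|g^THg|=(1+\mathcal O(\eta))|\rho_0|\ge1-\mathcal O(\eta), \tag{5.11}$$

and hence $Q\ge\frac38(D+S)\ge\frac13$. □

### Proof of Theorem 2.3

Let $\Omega_j=\max\{|\omega_{ih}|:i<h\le j\}$, with $\Omega_0=0$. By Lemma 5.2(1)–(2),

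$$|b_j\omega_{i,j+1}|\le10\,\Omega_j+\eta^{1/2}\qquad(i\le j<m).$$

Here we use (5.7) for $i=j$, and the cancellation in (5.8) for $i=j-1$. Since $|b_j|\le2$, it follows that

$$\Omega_{j+1}+\eta^{1/2}\le\frac{10}{|b_j|}\big(\Omega_j+\eta^{1/2}\big)\le\frac{20\kappa c_jc_{j+1}}{\sigma_{j+1}}\big(\Omega_j+\eta^{1/2}\big).$$

We have $20\kappa c_0c_1\le30\kappa$. For $j\ge1$, the inequality $x\le e^{x/2}$ gives

$$20\kappa c_jc_{j+1}\le\exp\big(5\kappa(c_j^2+c_{j+1}^2)\big),$$

and Lemma 5.2(3) gives $c_j^2\le4\log(1/\sigma_j)$. Since $\sigma_1\cdots\sigma_l=\phi_l$, we conclude that

$$\Omega_l\le30\kappa\,\eta^{1/2}\phi_l^{-40\kappa-1}\qquad(0\le l\le m).$$

Let $\tau=\eta^{1/(100\kappa)}$, and let $l\le m$ be the last index with $\phi_l\ge\tau$. Then $\Omega_l\le30\kappa\eta^{0.095}=\mathcal O(\tau)$.

Unrolling the second recurrence in (5.3), we obtain

$$p_j=\|r_j\|^2\sum_{h\le j}\frac{v_h+\mathcal O(\eta)}{\|r_h\|}.$$

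By (5.9), $\sum_{h\le j}1/\|r_h\|=\mathcal O(1/\phi_j)$. Therefore

$$r_i^Tp_j=\|r_j\|^2+\mathcal O(\tau\phi_i\phi_j)\qquad(i\le j\le l).$$

With (5.3)–(5.4), this yields

$$\rho_i\rho_j\,p_i^THp_j=\mathcal O(\tau\phi_i\phi_j)\quad(i<j\le l),\qquad -\rho_jg^Tp_j=\rho_j^2p_j^THp_j+\mathcal O(\tau\phi_j)\quad(j\le l).$$

By (5.10), these errors sum to $\mathcal O(\tau)$. Again by (5.10), the remaining terms satisfy $\sum_{j>l}|\rho_j|\|p_j\|=\mathcal O(\tau)$, so they change both sides of each identity in (2.1) by $\mathcal O(\tau)$. The rounding errors in forming $d$ and $s$ are $\mathcal O(\eta^{3/4})$, by (5.1). This proves the first assertion.

For $C_1$ large enough, each of the four errors is at most $0.01$. The computed values of $q(d)$ and $q(s)$ are then within $0.02$ of $-D/2$ and $-3S/2$. Since $Q\ge1/3$, we have $D\ge0.58$ if $d$ is selected, and $S\ge0.19$ if $s$ is selected. In both cases $g^Tz\le-1/6$. □

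### Proof of Theorem 3.1

*(a)* In exact arithmetic, conjugacy gives $\xi_i=1$ for all $i\in I^N$, so $w=s$ and $y=d-s$. Moreover $r_{m+1}^Tw=0$, and $\gamma=\nu=1$ whenever they are defined. Since $D\ge3S$ is equivalent to $q(d)\le q(s)$, the vector $\bar z$ is the one selected by Scheme 1. It satisfies $-g^T\bar z\ge\frac14(D+S)\ge\frac14\alpha\|g\|^2$, so Step 3 returns it.

*(b)* We first treat $w$, assuming $I^N\ne\emptyset$. Let $i_0=\min I^N$ and $\Sigma=\sum_{i\in I^N}|\rho_i|\|p_i\|$. By (5.10), $\Sigma\le6\kappa^2\phi_{i_0}$. By (5.2), $S\ge\phi_{i_0}^2/(4\kappa)$. Hence $\Sigma^2=\mathcal O(S)$.

Let $w_i$ be the exact sum of the terms $\xi_j|\rho_j|p_j$ with $j\in I^N$ and $j<i$, taken with the computed signs. By (5.1), the stored vector differs from $w_i$ by $\mathcal O(\eta^{3/4}\Sigma)$. Whichever sign Step 1 chooses, we thus have

$$2\xi_i|\rho_i|\,w_i^THp_i\le\vartheta\rho_i^2|p_i^THp_i|+\mathcal O\big(\eta^{3/4}\Sigma|\rho_i|\|p_i\|\big).$$

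Expanding the quadratic form term by term gives

$$w^THw\le-(1-\vartheta)S+\mathcal O(\eta^{3/4}\Sigma^2)\le-(1-\vartheta-\sqrt\eta)S. \tag{5.12}$$

This is the second inequality in (3.2). If $I^N=\emptyset$, it is trivial.

In the rest of the proof, $E$ denotes any term $\mathcal O(\eta^{3/4})$. By (2.2), the vectors $y$, $w$ and the scalars $D$, $S$ are $\mathcal O(1)$, and they are computed with errors $E$. Put

$$q^-(v)=\min\{q(v),q(-v)\}=-|g^Tv|+\tfrac12v^THv .$$

In the first case of Step 2 we have $3S\le D+E$. By (2.3), the first bound in (5.12) and the choice of $\xi$,

$$q(\bar z)=q(y)-\xi r_{m+1}^Tw+\tfrac12w^THw+E\le-\tfrac12D+\vartheta S+E\le-(1-\vartheta)Q+E .$$

In the second case $D\le3S+E$, so $S\ge1/5$ by (5.11). Hence $\gamma$ and $\nu$ are computed with errors $E$. Since $\nu\gamma+\frac12\nu^2=\frac32$,

$$q^-(\bar z)\le-\nu\gamma S-\tfrac12(1-\vartheta)\nu^2S+E\le-(1-\vartheta)Q+E .$$

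So in both cases $q^-(\bar z)\le-(1-\vartheta)Q+E$.

Consider Step 3, and recall from (5.11) that $\alpha\ge1-E$. In its first case, $q(z)=q^-(\bar z)$ and $g^Tz\le-\alpha/4+E$. In its second case, $g^Tz\le-3\alpha/4+E$. Moreover $q(-\alpha g)\le-\alpha/2+E$ by (5.4), so the choice of $\xi'$ gives

$$q(z)\le q(-\alpha g)+\tfrac12\bar z^TH\bar z+E\le-\tfrac12\alpha+q^-(\bar z)+|g^T\bar z|+E\le q^-(\bar z)+E .$$

Since $Q\ge1/3$, these estimates prove the first inequalities in (3.1) and (3.2).

Finally, (2.2) and $\nu\le\sqrt3$ give $\|\bar z\|\le12\kappa^2+E$, while $\alpha\le\frac32\kappa\le\kappa^2$. Thus $\|z\|\le14\kappa^2$. □

### The construction for Theorem 2.2

We now drop the normalization $L=\|g\|=1$. The symbols $O$, $\Theta$ and $o$ refer to $t\to\infty$, with constants depending at most on $\lambda$.

The construction uses a classical mechanism: an isolated eigenvalue is found early and later reappears through rounding errors [5, 14]. We arrange that one known rounding error dominates all the others.

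Let $\Lambda=2^7$, and let $A$ be the power of two with $t\le A^2<4t$. Let $\bar H$ be the symmetric tridiagonal matrix of order $t$ with

$$\bar H_{00}=\Lambda(1-u),\qquad \bar H_{01}=-\Lambda/A,\qquad \bar H_{11}=1+\Lambda/A^2,$$

whose other diagonal entries are $2$ and whose other off-diagonal entries in the band are $-1$. Let $g=-A(1-u)e_0$. For large $t$, all these entries are $t$-bit numbers.

For $j\ge1$ put $\bar p_j=A^{-1}e_0+e_1+\dots+e_j$, so that

$$\bar H\bar p_j=e_j-e_{j+1}-(\Lambda u/A)e_0 .$$

Run the recurrences of CG_gen, without the tests, on $(\bar H,g)$ in $t$-bit arithmetic. Write $r_j=e_j+\hat r_j$ and $p_j=\bar p_j+\hat p_j$. All these vectors are supported on the coordinates $0,\dots,j$. Define

$$W_j=|\hat p_j(0)|,\qquad X_j=\sum_{l\ge1}|\hat r_j(l)|,\qquad Y_j=\sum_{l\ge1}|\hat p_j(l)-\hat p_j(l+1)| .$$

Note that $|\hat p_j(l)|\le Y_j$ for $l\ge1$.

**Lemma 5.3** *Let $t$ be large. Then $\hat p_1(0)=-(1+o(1))Au$, and*

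$$|\hat r_j(0)|\le2W_j,\qquad X_j+Y_j\le W_j,\qquad W_j\ge\tfrac12Au\,124^{\,j-1} \tag{5.13}$$

*holds for $j=1$. If (5.13) holds for $j$ and $W_j\le130^2/A$, then it holds for $j+1$. In this case $\rho_j$ and $p_j^T\bar Hp_j$ equal $1+O(W_j)$, and*

$$\hat r_{j+1}(0)=\hat r_j(0)-\Lambda\hat p_j(0)+O(W_j/A),\qquad -130\le\frac{\hat p_{j+1}(0)}{\hat p_j(0)}\le-124 . \tag{5.14}$$

**Proof.** The $t$-bit numbers have spacing $u$ in $[\frac12,1]$ and $2u$ in $[1,2]$. In the first step, the computed values of $\bar Hp_0$, $p_0^Tr_0$ and $p_0^T\bar Hp_0$ are therefore

$$\Lambda A(1-2u)e_0-\Lambda(1-u)e_1,\qquad A^2(1-2u),\qquad \Lambda A^2(1-3u).$$

The quotient $(1-2u)/(1-3u)$ lies strictly between $1+u$ and $1+2u$, so $\rho_0=(1+2u)/\Lambda$. Both $(1+2u)(1-2u)$ and $(1+2u)(1-u)$ round to $1$. Hence

$$r_1=e_1-Au\,e_0,\qquad p_1=\bar p_1+\big(-Au+O(u/A)\big)e_0,$$

which proves the claims for $j=1$.

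For the inductive step put $W=W_j$. Let $\delta$ denote any scalar, or any vector in the 1-norm, of size $O(W/A)$. By hypothesis $W^2=\delta$. The last inequality in (5.13) gives $j\le t/6$, so the coordinate $j+1$ exists. It also gives $j^2u=\delta$.

The vectors in step $j$ have at most $j+2$ nonzero entries, each of size $O(1)$. So each rounding error in this step is $O(j^2u)=\delta$.

By the form of $\bar H$,

$$(\bar H\hat p_j)(0)=\Lambda\hat p_j(0)+\delta,\qquad \sum_{l\ge1}|(\bar H\hat p_j)(l)|\le2Y_j+\delta .$$

Consequently

$$|p_j^Tr_j-1|\le X_j+Y_j+\delta,\qquad p_j^T\bar Hp_j=1+2\hat p_j(j)+\delta,$$

and so $|\rho_j-1|\le4W$. The update of the residual reads

$$\hat r_{j+1}=\hat r_j+(1-\rho_j)(e_j-e_{j+1})-\rho_j\bar H\hat p_j+\delta .$$

This gives the first part of (5.14), and $X_{j+1}\le X_j+8W+2Y_j+\delta\le11W$.

Since $\|r_h\|^2=1+2\hat r_h(h)+\delta$ for $h=j,j+1$, the computed $\beta_j$ satisfies $|\beta_j-1|\le25W$. The update of the direction reads

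$$\hat p_{j+1}=\hat r_{j+1}+\beta_j\hat p_j+(\beta_j-1)\bar p_j+\delta .$$

The variation of $\bar p_j$ over the coordinates $l\ge1$ is $1$. Hence

$$Y_{j+1}\le2X_{j+1}+Y_j+25W+\delta\le49W,\qquad \hat p_{j+1}(0)=\hat r_j(0)-127\,\hat p_j(0)+\delta .$$

This proves the second part of (5.14), so $W_{j+1}\ge124W$. Finally $|\hat r_{j+1}(0)|\le131W$ and $X_{j+1}+Y_{j+1}\le60W$, which gives (5.13) for $j+1$. □

### Proof of Theorem 2.2

By Lemma 5.3, $W_j$ grows geometrically and $\hat p_j(0)$ has the sign of $(-1)^j$. Let $K$ be the least even index with $W_K\ge1/A$. For large $t$,

$$K\le t/6,\qquad 1/A\le\hat p_K(0)\le130^2/A,\qquad \sum_{j=1}^KW_j=O(1/A).$$

Let $n=K+2$. Define the symmetric tridiagonal matrix $H$ to agree with $\bar H$ on the indices $0,\dots,K$, and set

$$H_{K,K+1}=-1/A,\qquad H_{K+1,K+1}=\zeta,$$

with $\zeta$ to be chosen.

Because of the supports of the vectors, the computed $r_j$, $p_j$ and $\rho_j$ are unchanged for $j\le K$. The residual $r:=r_{K+1}$ is also unchanged, except that its last entry is divided by $A$. Neither $r$ nor $p:=p_{K+1}$ depends on $\zeta$. By Lemma 5.3,

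$$r(K+1)=\frac{1+o(1)}A,\qquad r(0)\le-\frac{125}A,\qquad \|r\|_1=O(1/A).$$

Thus $\beta_K=\Theta(A^{-2})$. We also have $\|p_K\|_\infty=O(1)$, $\|p_K\|=O(A)$ and $p_K(0)=O(1/A)$. Therefore

$$p(K+1)=r(K+1),\qquad p(0)=-\Theta(1/A),\qquad \|p\|=\Theta(1/A),\qquad p^Tr=(1+o(1))\|r\|^2 .$$

Put

$$B=\frac{A^2}{\Lambda}+K=\Theta(A^2),\qquad \rho^*=\frac{(1+\lambda)B}{A|p(0)|}=\Theta(A^2).$$

The quantity $p^THp$ is an affine function of $\zeta$, with slope $\Theta(A^{-2})$ and intercept $O(A^{-2})$. So the equation $p^THp=p^Tr/\rho^*$ has a solution of size $O(1)$. Let $\zeta$ be the nearest $t$-bit number.

This rounding, and all the rounding errors from here on, are bounded by $u$ times a fixed power of $t$. They are therefore negligible. We obtain

$$\|H\|=O(1),\qquad p^THp=\Theta(A^{-4}),\qquad \rho_{K+1}=(1+o(1))\rho^* .$$

*Proof of i) and ii).* The Rayleigh quotient of $p_0$ is $\Lambda(1-u)$. For $1\le j\le K$, that of $p_j$ is $(1+o(1))/\|p_j\|^2$, with $\|p_j\|^2=O(t)$. That of $p$ is $\Theta(1/t)$. So all of them are at least a constant times $1/t$.

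Let $r^+=r_n$, $p^+=p_n$, $\rho=\rho_{K+1}$ and $\beta=\beta_{K+1}$. Since $(Hp)(0)=-\Theta(1/A)$, we have $\|r^+\|=\Theta(A)$ and $\beta=\Theta(A^4)$. In particular $\|r_i\|\ge\|g\|/(Ct)$ for all $i\le n$. Moreover,

$$(r^+)^THp=-(1+o(1))\|r^+\|^2/\rho,\qquad \beta\,p^THp=(1+o(1))\|r^+\|^2/\rho .$$

Expanding $p^+=r^++\beta p$, we find

$$(p^+)^THp^+=O(A^2)-(1+o(1))\beta\|r^+\|^2/\rho=-\Theta(A^4)<0 .$$

Let $H'$ be the leading block of $H$ of order $K+1$. Its quadratic form is

$$v^TH'v=\Lambda\Big(v(0)-\frac{v(1)}A\Big)^2-\Lambda u\,v(0)^2+\sum_{l=1}^{K-1}\big(v(l)-v(l+1)\big)^2+v(K)^2 .$$

So its smallest eigenvalue is at least a constant times $1/t^2$.

The block $H'$ contributes at least $(1-o(1))\Lambda p(0)^2=\Theta(A^{-2})$ to $p^THp$. The entries $H_{K,K+1}$ and $H_{K+1,K}$ contribute $O(A^{-3})$. Since the total is $O(A^{-4})$, we must have $\zeta=-\Theta(1)$. Thus the smallest eigenvalue of $H$ is at most $\zeta$. By interlacing, all the others are at least the smallest eigenvalue of $H'$. Hence the condition number is $O(t^2)$.

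Multiplying $H$ by a power of two rescales the $\rho_i$ and leaves the vectors $r_i$ and $p_i$ unchanged. We can choose this factor so that the least Rayleigh quotient of $p_0,\dots,p_{n-1}$ lies in $[2\varepsilon,4\varepsilon)$. Then *i)* and *ii)* hold. The remaining claims are invariant under this scaling, so we keep the unscaled matrix.

*Proof of iii).* All the $n$ accepted directions have positive curvature, so $s=0$. The first step contributes $(1+o(1))A^2/\Lambda$ to $D$, each of the next $K$ contributes $1+o(1)$, and the last contributes $O(1)$. Hence $D=(1+o(1))B$. Furthermore,

$$d(0)=\rho_0A(1-u)+\sum_{j=1}^K\rho_j\Big(\frac1A+\hat p_j(0)\Big)-\rho_{K+1}|p(0)|=-(\lambda+o(1))\frac BA .$$

Since $g=-A(1-u)e_0$, we get $g^Td=(\lambda+o(1))D$.

The run satisfies Assumption 1 with $\kappa=O(t)$ and $\eta=2n^{3/2}u$. By (2.3), $q(d)=-(\frac12+o(1))D<0=q(s)$, so $d$ is selected. Finally,

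$$d^THd=2q(d)-2g^Td=-(1+2\lambda+o(1))D .$$

*Proof of iv).* Replacing $H$ by $-H$ changes the sign of each $\rho_i$ and leaves $r_i$ and $p_i$ unchanged. The new $d$ is zero, the new $s$ is the former $d$, and the new $S$ is the former $D$. By *iii)*, the new model satisfies

$$q(s)=\big(\tfrac12+2\lambda+o(1)\big)S>0,\qquad q(-s)=\big(\tfrac12+o(1)\big)S>0 .$$

So Scheme 1 selects $d=0$. □
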